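# Tight Bounds for Learning Monotone k-term DNF with Incomplete Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from membership queries when an adversary chooses a set of instances on which the teacher answers "I don't know." Sloan and Turán learned monotone $k$-term DNF in this model with $O(k(n^k+n^2\ell))$ queries, where $\ell$ is the number of such answers.

We determine the query complexity up to an absolute constant factor, for every $k\le n/8$ and every $\ell$. For fixed $k\ge2$ and polynomially bounded $\ell$ it is $\Theta(n^{k-1}+n\ell)$. As $\ell$ grows further, the cost of one missing answer falls from order $n$ to a constant, at a rate that we identify. Our algorithms are deterministic and proper, and the lower bounds hold for randomized learners with arbitrary hypotheses. For learning general monotone DNF with equivalence queries, we reduce the number of membership queries per missing answer from $n$ to $2\sqrt n+1$.

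## 1 Introduction

A learner that uses membership queries tends to ask about instances near the boundary of the target concept, where a teacher is least reliable. Angluin and Slonim [4] modeled an unreliable teacher by withholding the answers on a random set of instances; see also [6, 12]. Sloan and Turán [13] introduced the worst-case version, the *limited membership query* model, in which an adversary chooses this set. The learner must be correct wherever the teacher would have answered.

The main theorem of [13] states that monotone $k$-term DNF over $n$ variables can be learned from $O(k(n^k+n^2\ell))$ limited membership queries alone, where $\ell$ is the number of omitted answers. That paper also learns monomials with $n\ell+n+1$ queries, and proves a lower bound for monomials at special values of $\ell$. These results were carried into the journal paper of Angluin, Kriķis, Sloan and Turán [3], where, to our recollection, the first bound reads $O(kn^k+n^2\ell)$. We know of no later improvement. The general simulations of Bisht, Bshouty and Khoury [5] rely on equivalence queries. When $\ell=0$ and $k\ge 2$ is fixed, the correct order is known to be $n^{k-1}$; see Abasi, Bshouty and Mazzawi [1].

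In this paper we give matching upper and lower bounds. Let $M_j$ be the largest product of $j$ positive integers with sum at most $n$, so that $M_j\le (n/j)^j$. Let $\rho(y)$ be the least positive radius of a Hamming ball in $\{0,1\}^n$ with at least $y$ points. Our main result is that for all $2\le k\le n/8$ and $0\le\ell\le2^n$, the number of queries needed is

$$\Theta\!\left(M_{k-1}+\frac{n\ell}{\rho(\ell/M_{k-1})}\right),$$

with constants independent of $n$, $k$ and $\ell$. This improves both terms of the earlier bound, in either form, by a factor of order at least $n$. For fixed $k\ge 2$ it gives the following.

| Omissions | Queries necessary and sufficient |
|---|---|
| $\ell\le n^{O(1)}$ | $\Theta(n^{k-1}+n\ell)$ |
| $\ell=2^{\sqrt n}$ | $\Theta(\ell\sqrt n\log n)$ |
| $\ell=2^{\Omega(n)}$ | $\Theta(\ell)$ |

Little is lost by assuming $k\le n/8$, since otherwise the earlier bound exceeds $2^n$ once $n\ge256$. Monomials obey a different formula, which we also determine. For example, $\sqrt n$ omissions cost $\Theta(n)$ queries for one term and $\Theta(n^{3/2})$ for two.

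The algorithm of [13] may run a subroutine costing $n$ queries from each of $n\ell$ neighbors of omitted instances. We instead first query every undetermined instance that has many omitted neighbors. After that, a search for a term must either end near a true term or uncover many new omissions, which pay for it. A second idea removes the $n^k$ term. The learner may be unable to tell that it has found all $k$ terms, but it can deduce most of the remaining negative answers from a graph on the variables.

The outer loop of our algorithm follows the "dualize and advance" scheme for monotone functions (see [9]). The walk from a positive instance towards a term comes from [2], and its adaptation to omissions builds on the subroutine DELIMIT of [13]. Other debts are noted where they occur.

Section 2 contains definitions, and Section 3 presents two subroutines. The query bounds are proved in Section 4. Section 5 treats running time, and Section 6 lists open problems.

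## 2 Definitions

We identify instances and monotone terms with subsets of $[n]=\{1,\dots,n\}$. A term $t$ *covers* $x$ if $t\subseteq x$. We write $x+i$ and $x-i$ for adding and removing an element. These instances are the *parents* and *children* of $x$, and together they are its *neighbors*. The *zero set* of $x$ is $\bar x=[n]\setminus x$.

The *terms of the target* $f$ are its minimal positive instances. A $k$-term formula has at most $k$ terms; the formula with none is FALSE. An instance is negative exactly when its zero set meets every term. Thus the zero sets of the maximal negative instances are the minimal transversals of the family of terms.

A *limited membership oracle* for $f$ is a fixed function with $\mathrm{LMQ}(x)\in\{f(x),\perp\}$. An instance with answer $\perp$ is an *omission*. A hypothesis is *correct* if it agrees with $f$ on every instance that is not an omission. The words positive and negative always refer to $f$.

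Let $Q(n,k,\ell)$ be the least worst-case number of queries with which a deterministic learner finds a correct monotone $k$-term formula, for monotone $k$-term targets and oracles with at most $\ell$ omissions. Our bounds are stronger than this definition requires.

* In the upper bounds the learner is not told $\ell$, and $\ell\le 2^n$ may be any bound on the number of $\perp$ answers actually received.
* In the lower bounds the learner knows $k$ and $\ell$, may be randomized, may output any Boolean function, and need only succeed with probability $2/3$. We bound its expected number of queries.

Put $V(a)=\sum_{i\le a}\binom ni$. For $0\le y\le2^n$, let $\rho(y)$ be the least integer $a\ge1$ with $V(a)\ge y$. Then $\rho$ is nondecreasing and $1\le\rho(y)\le n$. We use the standard estimates $(n/a)^a\le\binom na\le V(a)\le(en/a)^a$ for $1\le a\le n$, and the following fact.

**Lemma 1** *If $a$ is an integer with $1\le a\le\rho(y)/6$, then $(a+1)V(a)<y$.*

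**Proof:** If $i+1\le n/3$, then $\binom n{j+1}\ge2\binom nj$ for all $j\le i$, and so $V(i+1)\ge2V(i)$. Since $2a\le n/3$, we get $(a+1)V(a)\le2^aV(a)\le V(2a)$. Finally, $V(2a)<y$ because $1\le 2a<\rho(y)$. □

## 3 Two key subroutines: spreading and descending

The learner records the instances answered $1$, $0$ and $\perp$ in sets $P$, $N$ and $D$, respectively. Let $P^\uparrow$ consist of all supersets of members of $P$, and let $N^\downarrow$ consist of all subsets of members of $N$. An instance is *settled* if it lies in $P^\uparrow\cup N^\downarrow\cup D$.

The operation ASK$(z)$ returns $0$ if $z\in N^\downarrow$. Otherwise it returns the recorded answer for $z$, querying $z$ first if there is none. No instance is ever queried twice.

```
DESCEND(x)                        /* x is in P */
  y ← x;  S ← x
  while some i ∈ S has ASK(y − i) ≠ ⊥
      S ← S − i
      if the answer was 1 then y ← y − i
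  return (y, S)

SPREAD
  while some unsettled instance has at least r neighbors in D
      query it
```
*Figure 1: The subroutines. At every moment, $r$ denotes $1+\lfloor\rho(|D|/n)/12\rfloor$.*

**Lemma 2** DESCEND$(x)$ *receives at most $n$ answers other than $\perp$. It returns $S\subseteq y\subseteq x$ such that $y\in P$ and $y-i\in D$ for every $i\in S$. Every target term $t\subseteq y$ satisfies $y\setminus t\subseteq S$.*

**Proof:** Each answer other than $\perp$ removes an element from $S$. The second statement follows from the code and its stopping condition. If $i\in y\setminus S$, then $y'-i$ was found to be negative for some $y'\supseteq y$. Hence $y-i$ is negative, and $i$ belongs to every target term contained in $y$. □

The next lemma shows that spreading keeps the number of descents small.

**Lemma 3** *Let the target have at most $k\le n$ terms, and put $R=\rho(\ell/n)$. Suppose the learner works in rounds. In each round it calls* SPREAD, *then records an answer for at most one unsettled instance $x$, and calls* DESCEND$(x)$ *if this answer is $1$. Then* SPREAD *makes at most $78n\ell/R$ queries in total, and* DESCEND *is called at most $k+1+90\ell/R$ times.*

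**Proof:** Let $a=\lfloor R/6\rfloor$. Call a moment *early* if $\rho(|D|/n)\le a$, and *late* otherwise. The early moments form an initial part of the run, which is empty if $a=0$. At an early moment, Lemma 1 gives
$$|D|\le nV(a)\le \ell/(a+1)\le6\ell/R .$$
At a late moment, $r>(a+1)/12>R/72$.

Every instance that SPREAD queries early is a neighbor of one of at most $6\ell/R$ instances. Every instance that it queries late has more than $R/72$ neighbors in the final set $D$, and each member of $D$ has $n$ neighbors. So SPREAD makes at most $6n\ell/R+72n\ell/R$ queries.

Now consider a round with a descent from $x$ to $y$. Let $r$ be the threshold at the moment when SPREAD finished in this round. At that moment $y$ was unsettled. Indeed, $y\notin N^\downarrow$ because $y$ is positive, $y\notin D$ because $y$ is later answered $1$, and $y\notin P^\uparrow$ because $y\subseteq x$ and $x\notin P^\uparrow$. It follows that different descents end at different instances. It also follows that $y$ had at most $r-1$ neighbors in $D$ at that moment. Choose a target term $t\subseteq y$.

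Suppose first that $|y\setminus t|\le2r-2$. Then $|y\setminus t|\le b$, where $b=2\lfloor R/12\rfloor$. At most $kV(b)$ descents end in this way. This number is $k$ if $b=0$. Otherwise Lemma 1 bounds it by $nV(b)\le\ell/(b+1)\le12\ell/R$.

Suppose instead that $|y\setminus t|\ge2r-1$. By Lemma 2, at least $2r-1$ children of $y$ are in $D$ after the descent. So the descent added at least $r$ instances to $D$. Among the rounds of this kind in which SPREAD finishes early, all but the last also end early, so there are at most $1+6\ell/R$ of them. Each remaining round of this kind adds more than $R/72$ instances to $D$, so there are at most $72\ell/R$ of those. Adding the three counts proves the lemma. □

## 4 Query bounds for monotone DNF

### 4.1 Monomials from membership alone

We start with one term, where positive answers can be combined by intersection. The algorithm is a levelwise search. The use of the Kruskal–Katona theorem to bound such a search is due to Geerts, Goethals and Van den Bussche [8].

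We need Lovász's form of that theorem [11, Exercise 13.31]: if a family of $(i+1)$-sets has $\binom z{i+1}$ members, with $z\ge i+1$ real, then its members contain at least $\binom zi$ distinct $i$-sets. For $i\ge1$ we have $\binom z{i+1}\le\frac zi\binom zi\le\binom zi^{1+1/i}$. Hence a family of $(i+1)$-sets whose members contain at most $s$ distinct $i$-sets has at most $s^{1+1/i}$ members.

**Theorem 1** *Let $1\le\ell<2^n$ and $d=\rho(\ell+1)$. Monotone monomials can be learned from $O(V(d)+\ell^{1+1/d})$ limited membership queries, in time polynomial in $n$ and $\ell$.*

**Proof:** In this proof we name instances by their zero sets. Process the zero sets in order of nondecreasing size, and let $F$ be the union of those answered $1$ so far. Query $Z$ unless

1. $\emptyset\ne Z\subseteq F$, or
2. $Z\supseteq Z'\setminus F$ for some $Z'$ that has been answered $0$.

At the end, output FALSE if no answer was $1$, and output the term $[n]\setminus F$ otherwise.

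If the target is FALSE, so is the output. If the target is a term $t$, then $F\cap t=\emptyset$, so the output covers no negative instance. A set answered $0$ meets $t$ outside $F$, so rule 2 skips only negative instances. Therefore every $Z$ with oracle value $1$ is either queried or skipped by rule 1, and the output covers it.

At most $n+1$ answers are $1$, since each of them, except at $Z=\emptyset$, enlarges $F$. Consider a nonempty queried set $Z$, with $F$ as it stands at that time. Every proper subset $Y$ of $Z$ with $Y\not\subseteq F$ was answered $\perp$. Indeed, $Y$ was neither answered $1$ nor skipped by rule 1. Had $Y$ been answered $0$ or skipped by rule 2, then rule 2 would apply to $Z$. Since $Z\not\subseteq F$, it follows that every queried set of size at least two extends a set answered $\perp$ by one element. This gives the time bound.

Suppose $Z$ is answered $0$, and put $A=Z\setminus F\neq\emptyset$. If $A\ne Z$, then $A$ was answered $\perp$, and from now on all supersets of $A$ are skipped. So this case occurs at most $\ell$ times. If $A=Z$, then all nonempty proper subsets of $Z$ were answered $\perp$. Let $\ell_i$ be the number of $i$-sets answered $\perp$. The number of such $Z$ with $|Z|>d$ is at most $\sum_{i\ge d}\ell_i^{1+1/i}\le\ell^{1+1/d}$, and there are only $V(d)$ sets with $|Z|\le d$.

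The total is at most $2\ell+n+1+V(d)+\ell^{1+1/d}$. Both $\ell$ and $n+1$ are at most $V(d)$. □

All our query lower bounds come from the following lemma.

**Lemma 4** *Let $g$ be a monotone $(k-1)$-term formula. Let $\mathcal D\subseteq\mathcal A$ be families of negative instances of $g$, with $|\mathcal D|\le\ell$. Suppose that every negative proper superset of a member of $\mathcal A$ is in $\mathcal D$. Then learning monotone $k$-term DNF with at most $\ell$ omissions takes at least $|\mathcal A|/3$ queries in expectation, on the target $g$.*

**Proof:** Let $O$ answer $\perp$ on $\mathcal D$ and agree with $g$ elsewhere. Fix $x\in\mathcal A$. Let $O_0$ and $O_1$ equal $O$, except that they answer $0$ and $1$ at $x$. Then $O_0$ is an oracle for $g$. By hypothesis, $O_1$ is an oracle for the $k$-term formula $g\vee x$. Both have at most $\ell$ omissions, and no hypothesis is correct for both.

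With the same random bits, the runs on $O$, $O_0$ and $O_1$ coincide until $x$ is queried. If $x$ is never queried, the learner fails on $O_0$ or on $O_1$. This event therefore has probability at most $2/3$. So the run on $O$ queries each $x\in\mathcal A$ with probability at least $1/3$. □

**Theorem 2** *With $\ell$ and $d$ as in Theorem 1, learning monotone monomials requires $\Omega(V(d)+\ell^{1+1/d})$ limited membership queries.*

**Proof:** Apply Lemma 4 with $g=$ FALSE. As in [13, Theorem 2], first let $\mathcal D$ and $\mathcal A$ consist of the instances with at most $d-1$ and at most $d$ zeros. Since $V(d-1)\le\ell$, this gives the bound $V(d)/3$. Put $\lambda=\ell^{1/d}$. As $V(d)>\ell$, we are done if $\lambda<12$.

Assume $\lambda\ge12$. Write $V_u(d)=\sum_{i\le d}\binom ui$, and let $u$ be the largest integer with $V_u(d)\le\ell$. Then $u<n$ and $\ell<V_{u+1}(d)\le2V_u(d)$. Also $u+1>d$, because $2^{u+1}>\ell\ge12^d$. Hence $\ell<(3(u+1)/d)^d$, and so $u-d\ge d\lambda/3-2d\ge d\lambda/6$.

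Now take for $\mathcal D$ and $\mathcal A$ the instances whose zero sets lie in $[u]$ and have size at most $d$ and at most $d+1$. Then $|\mathcal D|\le \ell$ and
$$|\mathcal A|=V_u(d+1)\ge\frac{u-d}{d+1}\,V_u(d)\ge\frac{\ell\lambda}{24}.\qquad\square$$

### 4.2 k-term DNF from membership alone

Throughout this subsection, $2\le k\le n/8$ and $M=M_{k-1}$. The product defining $M_j$ is largest when its factors sum to $n$ and differ by at most one. For $j\le n/8$ they are then all at least $8$, and one is at least $n/j$. So $M_j\ge8^{j-1}n/j\ge(j+1)n/2$. Splitting a factor shows that $M_j$ is nondecreasing in this range, and $M_2=\lfloor n^2/4\rfloor$. Thus

$$kn\le2M,\qquad n\le M,\qquad\text{and}\qquad\binom n2\le2M\ \text{ if }k\ge3.\tag{1}$$

Algorithm SETTLE, shown in Figure 2, repeatedly selects a maximal unsettled instance $x$. Call $x$ *clean* if all its parents are in $P^\uparrow$, and *critical* if it is clean and has exactly $k$ zeros. The algorithm keeps a graph $G$ on $[n]$. For $k\ge3$, we say that $G$ *certifies* a $k$-set if that set is a clique. For $k=2$, it certifies a pair if the two elements are joined by a path of odd length.

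```
SETTLE(k)
  P, N, D ← ∅;  G ← the graph on [n] with no edges
  repeat
      SPREAD
      if every instance is settled
          halt and output a smallest set of terms from P ∪ D
              that covers all of P and nothing in N
      x ← a maximal unsettled instance
      if x is critical and G certifies the zero set of x
          put x in N without a query
      else
probe:    query x
          if the answer is 1 then DESCEND(x)
          if the answer is 0 and x is critical
              join every two zeros of x by an edge of G
```
*Figure 2: Learning monotone $k$-term DNF. A query made at the labeled line is called a probe.*

**Theorem 3** *For $2\le k\le n/8$, Algorithm* SETTLE *outputs a correct monotone $k$-term formula after*
$$O\!\left(M_{k-1}+\frac{n\ell}{\rho(\ell/M_{k-1})}\right)$$
*limited membership queries. The implied constant is absolute.*

Lemma 3 will account for everything except the probes answered $0$. The next two lemmas handle those. The first is proved by a branching argument of a standard kind, with weights that favor small transversals.

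**Lemma 5** *A monotone $k$-term formula has at most $M_k\le nM$ maximal negative instances. Each has at most $k$ zeros, and at most $e^2M$ of them have fewer than $k$ zeros.*

**Proof:** Each element of a minimal transversal $T$ has a *private* term, which meets $T$ in that element only. Hence $|T|\le k$. Put
$$q=\lfloor n/k\rfloor\ge8,\qquad\alpha=1+1/q,\qquad\beta=q\alpha^{-q},\qquad\gamma=\beta^2/q .$$
Since $q/e\le\beta\le q$, we have $1<q/e^2\le\gamma\le\beta$. Comparing consecutive values shows that $s\alpha^{-s}$ is maximized over the integers $s\ge0$ at $s=q$. So $s\le\beta\alpha^s$ for all such $s$.

We claim that for any list of $j$ subsets of a $v$-element set,
$$\sum_T\gamma^{\,j-|T|}\le\alpha^v\beta^j,\tag{2}$$
where $T$ ranges over the minimal transversals. The proof is by induction on $v$. Suppose the sets are pairwise disjoint, as they are when $v=0$. Then every $T$ has size $j$. The sum is the product of the sizes of the sets, which is at most $\alpha^v\beta^j$.

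Otherwise some element $u$ lies in $p\ge2$ of the sets. A minimal transversal avoiding $u$ remains one when $u$ is deleted from all the sets. These transversals contribute at most $\alpha^{v-1}\beta^j$. If $u\in T$, then $T-u$ is a minimal transversal of the $j-p$ sets avoiding $u$. These transversals contribute at most
$$\gamma^{p-1}\alpha^{v-1}\beta^{j-p}\le\frac{\gamma}{\beta^2}\,\alpha^{v-1}\beta^j=\frac1q\,\alpha^{v-1}\beta^j .$$
The two bounds add up to $\alpha^v\beta^j$, proving (2).

Apply (2) to the $j\le k$ terms of the formula. Since $\gamma\le\beta$,
$$\sum_T\gamma^{\,k-|T|}\le\alpha^n\beta^k=q^k\alpha^{n-qk}=M_k .$$
So there are at most $M_k$ minimal transversals, and at most $M_k/\gamma\le e^2M_k/q$ have size less than $k$. One factor of the product $M_k$ equals $q$, and deleting it shows that $M_k/q\le M$. □

**Lemma 6** *Every instance that* SETTLE *puts in $N$ without a query is negative. At most $2M$ probes of critical instances are answered $0$.*

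**Proof:** A critical instance $x$ answered $0$ is a maximal negative instance, so $\bar x$ is a minimal transversal of size $k$. Its elements have $k$ distinct private terms, and these are all the terms of the target. Hence each element of $\bar x$ lies in exactly one target term, which we call its *color*. The elements of $\bar x$ have different colors. Consequently every nonisolated vertex of $G$ has a color, and adjacent vertices have different colors.

For $k\ge3$, a $k$-clique of $G$ contains all $k$ colors. For $k=2$, colors alternate along paths, so the ends of an odd path carry both colors. In either case a certified set meets every term. This proves the first statement.

Now let an uncertified critical instance be answered $0$. If $k\ge3$, then $G$ gains an edge, which can happen at most $\binom n2$ times. If $k=2$, the two zeros have different colors, so no even path joins them. No odd path joins them either, so two components of $G$ merge. This can happen at most $n-1$ times. Both numbers are at most $2M$ by (1). □

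**Proof of Theorem 3:** By Lemma 6, all members of $N$ are negative. Every round but the last settles a new instance, so eventually all instances are settled. Each target term is then in $D$ or in $P^\uparrow$, and in the latter case it is in $P$ by minimality. So the final step succeeds with at most $k$ terms. Every instance with oracle value $1$ is in $P^\uparrow$, and every instance with oracle value $0$ is in $N^\downarrow$. The output is therefore correct.

Put $R=\rho(\ell/M)$. By (1), $R\le\rho(\ell/n)$. There are at most $\ell\le n\ell/R$ answers $\perp$. By Lemmas 2 and 3, the remaining queries made by SPREAD, by DESCEND, and as probes answered $1$ number $O(kn+n\ell/R)$. This is $O(M+n\ell/R)$ by (1).

It remains to count the probes $x$ answered $0$. When $x$ is selected, its parents are settled. None of them is in $N^\downarrow$, since $x$ is not. So every parent is in $P^\uparrow\cup D$, and every negative parent is in $D$.

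*Case 1: $R\le5$.* If $x$ is not clean, it has a parent in $D$. There are at most $n\ell\le5n\ell/R$ such instances. If $x$ is clean, it is a maximal negative instance. By Lemmas 5 and 6 there are at most $(e^2+2)M$ such probes.

*Case 2: $R\ge6$.* Put $a=\lfloor R/6\rfloor\ge 1$, and choose a maximal negative instance $z\supseteq x$. For each $i\in z\setminus x$, the parent $x+i$ is negative and hence in $D$. So either $|z\setminus x|\le a$, or $x$ has at least $a+1$ neighbors in $D$. By Lemmas 5 and 1, the number of such probes is at most
$$M_kV(a)+\frac{n\ell}{a+1}\le nMV(a)+\frac{n\ell}{a+1}\le\frac{2n\ell}{a+1}\le\frac{12n\ell}R.\qquad\square$$

The lower bound combines the targets with disjoint terms that are used when $\ell=0$ (see [1, 2]) with the layers of omissions used for monomials in [13]. Adjusting the sizes of the terms lets us handle every value of $\ell$.

**Theorem 4** *For $2\le k\le n/8$ and $0\le\ell\le2^n$, learning monotone $k$-term DNF requires at least*
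$$\frac13\max\left\{M_{k-1},\ \frac{n\ell}{64\,\rho(\ell/M_{k-1})}\right\}$$
*limited membership queries in expectation.*

**Proof:** Put $j=k-1$ and $R=\rho(\ell/M)$. A *block system* $B$ consists of $j$ disjoint nonempty subsets of $[n]$, viewed as a $j$-term formula. Let $L_i$ be the family of zero sets of size $j+i$ that meet every block. Let $\sigma(B,c)=|L_0|+\dots+|L_c|$.

A balanced partition $B^*$ of $[n]$ has $|L_0|=M$. Lemma 4, with $\mathcal D=\emptyset$ and $\mathcal A$ given by $L_0$, yields the bound $M/3$.

For the other bound assume $\ell\ge1$. If $R>n/64$, take $g=$ FALSE, and let $\mathcal A=\mathcal D$ be a family of $\ell$ instances closed under supersets. Then $|\mathcal A|\ge n\ell/(64R)$. So assume $R\le n/64$. We use three properties of block systems.

(a) *$|L_{i+1}|\ge|L_i|\,(n-j-i)/(2i+2)$.* Each member of $L_i$ lies in $n-j-i$ members of $L_{i+1}$. An element can be deleted from $Z\in L_{i+1}$, leaving a member of $L_i$, only if it is in no block or shares its block with another element of $Z$. Since $|Z|=j+i+1$, there are at most $2(i+1)$ such elements.

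(b) *Adding an unused variable $v$ to a block at most doubles $\sigma(B,c)$.* Each newly counted set contains $v$ and misses the old block. Replacing $v$ by a fixed element of the old block maps these sets injectively to sets already counted.

(c) *For $c\ge1$, if $B$ consists of singletons, then $\sigma(B,c)\le\sigma(B',c-1)$ for some $B'$.* Let $B'$ consist of $j-1$ singletons and one block of size $n-j+1$. Then
$$\sigma(B',c-1)=\sum_{i=1}^c\binom{n-j+1}i\ge\sum_{i=0}^c\binom{n-j}i=\sigma(B,c).$$

By (a), and since $n-j\ge7n/8$ and $n/R\ge64$,
$$\sigma(B^*,2R)\ge M\,2^{-2R}\binom{n-j}{2R}\ge M\left(\frac{7n}{32R}\right)^{2R}\ge M\left(\frac{en}R\right)^R\ge MV(R)\ge\ell .$$
Let $c\ge0$ be least such that some block system $B_1$ has $\sigma(B_1,c)\ge\ell$. Thus $c\le2R$. Every system $B$ of singletons has $\sigma(B,c)\le\ell$. For $c=0$ this holds because the value is $1$, and for $c\ge1$ it follows from (c) and the minimality of $c$.

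Start with one element from each block of $B_1$, and add the other elements one at a time. By (b), some system $B$ along the way satisfies $\ell/2\le\sigma(B,c)\le\ell$. Apply Lemma 4 to this $B$, with $\mathcal D$ given by $L_0\cup\dots\cup L_c$ and $\mathcal A$ given by $L_0\cup\dots\cup L_{c+1}$. By (a),
$$|\mathcal A|\ge\sigma(B,c)\,\frac{n-j-c}{2c+2}\ge\frac\ell2\cdot\frac{3n/4}{6R}=\frac{n\ell}{16R}.\qquad\square$$

**Corollary 5** *Uniformly for $2\le k\le n/8$ and $0\le\ell\le2^n$,*
$$Q(n,k,\ell)=\Theta\!\left(M_{k-1}+\frac{n\ell}{\rho(\ell/M_{k-1})}\right).\qquad\square$$

**Remark:** The algorithm of [13] does not need to know $k$. Neither does SETTLE if the graph $G$ is dropped and every selected instance is probed. Put $R=\rho(\ell/M_k)$ and $a=\lfloor R/6\rfloor$. The count $M_kV(a)+n\ell/(a+1)$ from Case 2 holds for every $a\ge0$, so this version makes $O(M_k+n\ell/R)$ queries. In particular it makes $O((n/k)^k+n\ell)$. For $k+1\le n/8$ the bound $O(M_k+n\ell/R)$ is optimal among learners that are not told $k$. Such a learner must also handle $k+1$ terms, and the targets on which Theorem 4 counts queries for $k+1$ have at most $k$ terms.

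### 4.3 Monotone DNF with equivalence queries

An equivalence query on a monotone DNF $h$ returns either "correct" or an instance on which $h$ and $f$ differ. In the *standard* model of [13], omissions are never returned as counterexamples. In the *strict* model they may be, and the output must be equivalent to $f$.

Sloan and Turán learn an $m$-term target with $n(m+\ell)$ limited membership queries. They use $m+1$ equivalence queries in the standard model and $m+\ell+1$ in the strict model. We save membership queries by abandoning the search for a term when a descent has already uncovered many omissions.

```
P, N, D ← ∅
while the disjunction h of P ∪ (D \ N↓) receives a counterexample x
    if x is negative then put x in N
    else
        put x in P;  (y, S) ← DESCEND(x);  b ← y \ S
        if |S| ≤ √n
            while some unsettled z ⊇ b has a parent z' ⊆ y with z' ∈ D ∪ {y}
                query z;  if the answer is 1 then y ← z
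output h
```
*Figure 3: Learning monotone DNF with equivalence queries.*

**Theorem 6** *In both models, monotone $m$-term DNF can be learned in polynomial time from $mn+(2\sqrt n+1)\ell$ limited membership queries and $m+\ell+1$ equivalence queries.*

**Proof:** We use the algorithm in Figure 3. A positive member of $P\cup D$ remains a term of $h$ forever. When a positive counterexample $x$ arrives, no term of $h$ covers it. So every subset of $x$ is either in $N^\downarrow$ or has no recorded answer. Let $\ell'$ be the number of instances added to $D$ in this round. The $|S|$ children for which ASK returns $\perp$ at the end of the descent are all new, so $\ell'\ge|S|$.

Suppose $|S|>\sqrt n$. The round makes at most $n+\ell'\le(\sqrt n+1)\ell'$ queries. By Lemma 2, either $y$ is a target term, which is new to $h$, or a positive child of $y$ has just entered $D$.

Suppose $|S|\le\sqrt n$. Each query of the inner loop is obtained by deleting an element of $S$ from some $z'$. At most $|S|$ values of $y$ serve as $z'$. If $z'\in D$, then $z'$ is new in this round, since $z'\subseteq x$ and $z'\notin N^\downarrow$. So the inner loop makes at most $|S|(|S|+\ell')\le2\sqrt n\,\ell'$ queries. The whole round makes at most $n+(2\sqrt n+1)\ell'$.

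At the end of such a round, choose a target term $t\subseteq y$. By Lemma 2, $b\subseteq t$. No proper subset of $y$ is in $P$, because the members of $P$ contained in $x$ form a decreasing chain ending at $y$. Follow a chain of children from $y$ down to $t$. By induction along the chain, each instance after $y$ is in $D$: it is settled by the stopping condition, it is positive, and it is not in $P^\uparrow$. So $t$ is now a term of $h$, and it was not one before. Hence there are at most $m$ rounds with $|S|\le\sqrt n$, which proves the first bound.

We have shown that each positive counterexample adds a target term to $h$ or a positive instance to $D$. Each negative counterexample permanently removes a negative member of $D$ from $h$. So there are at most $m+\ell$ counterexamples. Every step examines only recorded instances and their neighbors, so the time is polynomial. □

In the strict model this improves the membership bound of [13] and keeps its equivalence bound. In the standard model it lowers the total, at the price of up to $\ell$ additional equivalence queries.

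## 5 Running time

For fixed $k$, Algorithm SETTLE can be run in polynomial time. Only its last step needs a power of $\ell$ that grows with $k$.

**Theorem 7** SETTLE *can choose all its queries in time $n^{O(k)}(\ell+1)^{O(1)}$, after which the disjunction of $P$ is a correct hypothesis. The $k$-term output can be found in time $(n+\ell)^{O(k)}$.*

**Proof:** The issue is how to find a maximal unsettled instance. We adapt the search for decision trees of low rank due to Ehrenfeucht and Haussler [7]. For $a\subseteq b$, let $[a,b]=\{x:a\subseteq x\subseteq b\}$. Define TEST$(a,b,j)$ as follows.

1. Accept if $[a,b]\subseteq P^\uparrow\cup D$ or $[a,b]\subseteq N^\downarrow\cup D$.
2. Otherwise, if $j>0$ and TEST$(a,b-i,j-1)$ accepts for some $i\in b\setminus a$, take the first such $i$ and return TEST$(a+i,b,j)$.
3. Otherwise reject.

To check the first inclusion in step 1, search upward from $a$ inside $[a,b]$. Expand only members of $D\setminus P^\uparrow$, and fail on meeting an instance outside $P^\uparrow\cup D$. This visits at most $1+n|D|$ instances. The second inclusion is symmetric. The number of calls satisfies $T(0)=1$ and $T(j)\le n+1+n^2T(j-1)$, so $T(k)=n^{O(k)}$.

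If TEST accepts, then all of $[a,b]$ is settled. Conversely, suppose that all of $[a,b]$ is settled and that $b$ contains at most $j$ target terms. We show by induction on $|b\setminus a|$ that TEST accepts. If $f$ is constant on $[a,b]$, step 1 applies. Otherwise some target term $t\subseteq b$ has an element $i\notin a$, and $b-i$ contains at most $j-1$ target terms. By induction, step 2 finds an accepting call, and its final call accepts as well.

Thus TEST$(a,[n],k)$ decides whether $a$ has an unsettled superset. If $\emptyset$ has one, start with $a=\emptyset$. For $i=1,\dots,n$, add $i$ to $a$ whenever $a+i$ has an unsettled superset. The result is a maximal unsettled instance.

The instances put in $N$ without a query are maximal negative instances, so there are at most $M_k$ of them. Hence there are $O(n^k+n\ell)$ rounds and recorded instances, and the first time bound follows. The disjunction of $P$ covers $P$ and nothing in $N$, so it is correct once everything is settled. By Lemmas 2 and 3, $|P\cup D|=O(kn+n\ell)$. Trying all subsets of size at most $k$ gives the second time bound. □

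The version that does not know $k$ can try $j=1,2,\dots$ in place of $k$. It stops when TEST$(\emptyset,[n],j)$ accepts or the greedy procedure ends at an unsettled instance. Acceptance is always reliable, so this instance is maximal.

The exponent of $\ell$ in the last step is probably unavoidable. By Impagliazzo, Paturi and Zane [10], the Exponential Time Hypothesis (ETH) implies that for some $\delta>0$, satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $O(2^{\delta s})$.

**Theorem 8** *Assume ETH. There is an $\varepsilon>0$ such that, for every fixed $k\ge1/\varepsilon$, no deterministic algorithm learns monotone $k$-term DNF from limited membership queries, with a monotone $k$-term output, in time $n^{O(1)}(\ell+1)^{\varepsilon k}$.*

**Proof:** Put $\varepsilon=\delta/7$. Let $\varphi$ have $s$ clauses, each with three occurrences of variables. Divide the clauses into $k$ groups of size at most $\lceil s/k\rceil$. Arrange the occurrences of each variable in a cycle, and let $o^+$ be the successor of the occurrence $o$. The ground set consists of the $3s$ occurrences and one marker for each group, so $n=3s+k$.

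Take a group, and assign truth values to its occurrences, not necessarily consistently, so that all its clauses are satisfied. The corresponding *admissible set* contains the marker of the group, every $o$ assigned true, and $o^+$ for every $o$ assigned false.

A cover of the ground set by $k$ admissible sets uses one from each group, so it assigns a value to every occurrence. The element $o^+$ is missed exactly when $o$ is true and $o^+$ is false. Hence a cycle is covered exactly when its values are all equal. So a cover exists if and only if $\varphi$ is satisfiable.

Answer a query $x$ by $1$ if $|\bar x|\le1$. Otherwise answer $\perp$ if $\bar x$ lies in an admissible set, and $0$ if it does not. There are $O(2^{6s/k})$ omissions, and they can be tabulated in time $s^{O(1)}2^{6s/k}$.

If $\varphi$ is satisfiable, this is an oracle for the formula whose terms are the complements of the sets in a cover. A correct output has no term with oracle value $0$, and it covers every instance with one zero. So the zero sets of its terms extend to admissible sets that cover the ground set. We can therefore decide satisfiability by running the learner for its allotted time and checking whether its output yields a cover. This takes time $s^{O(1)}2^{6\delta s/7}$, a contradiction. □

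## 6 Open problems

Our bounds leave the leading constants undetermined, and they do not cover $k>n/8$. With equivalence queries, we do not know whether the factor $\sqrt n$ in Theorem 6 is necessary for polynomial-time learners, or whether $O(mn+\ell)$ queries suffice. The question in [13] about lower bounds in that setting is not resolved here.
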